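\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\K}{\mathbb K}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Irregular drifts in non-Markovian state dependent networks in critical loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Lee and Puhalskii derived a heavy traffic limit for single class networks with state dependent rates from a functional central limit theorem for the primitives. They assumed that the scaled drifts converge locally uniformly to a Lipschitz function. We determine how far this assumption can be relaxed when the limit noise is a nonsingular Brownian motion and the scaled drifts obey a linear growth bound. It is enough that the drifts converge in a Riemann sense, which allows almost everywhere continuous limits. If every station carries traffic and two further mild conditions hold, nothing weaker will do. For any other sequence of drifts we construct primitives, in general dependent, that obey the same central limit theorem while the scaled queue lengths have no limit. Sufficiency rests on a path-by-path uniqueness theorem for Harrison--Reiman reflected Brownian motion with a Borel drift. If the noise is only a martingale, even one with volatility arbitrarily close to one, an example shows that Lipschitz continuity cannot be replaced by H\"older continuity of any order below one.
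\end{abstract}

\noindent{\it Keywords: State dependent networks, diffusion approximation, oblique reflection, path-by-path uniqueness, counterexamples}

\noindent{\it AMS Subject Classifications:} Primary 60F17; secondary 60K25, 60H10, 90B15

\section{Introduction}

Arrival and service rates that react to congestion are seldom smooth functions of the queue lengths. A server changes speed at a threshold, and a dispatcher favours whichever queue is shorter. The traffic offered to such systems is also often correlated in ways that are hard to model. One would therefore like an approximation that tolerates irregular rates and asks nothing of the input beyond a functional central limit theorem.

We study this question for the model of Lee and Puhalskii \cite{LP}. It is an open network of $K$ single-server stations, whose arrival and service processes are primitive counting processes run at speeds that depend on the queue lengths. The primitives may depend on one another and on their own past in any way. Theorem 3.1 of \cite{LP} says that, in critical loading, a functional central limit theorem for the primitives implies convergence of the scaled queue lengths to the solution of
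\begin{equation}\label{sde}
X=\Gamma\Bigl(X_0+\int_0^\cdot a(X(s))\,ds+M\Bigr).
\end{equation}
Here $\Gamma$ is the reflection map of Harrison and Reiman \cite{HR}, and $M$ is a continuous process built from the limits of the primitives. The hypothesis on the drift is that the scaled net input rates $a^n$ converge locally uniformly to a Lipschitz function $a$.

Our goal is to find out how much of this hypothesis is needed. Suppose that the $a^n$ obey a linear growth bound and that $M$ is a nonsingular Brownian motion. We prove that the limit theorem holds as soon as, for every $r$,
\begin{equation}\label{riemann}
\lim_{\delta\to0}\limsup_{n\to\infty}\int_{\{x\in\R_+^K:\,|x|\le r\}}\ \max_{y:\,|y-x|\le\delta}|a^n(y)-a(x)|\,dx=0,
\end{equation}
where $y$ runs over the scaled states of the $n$th network. This covers continuous drifts with no condition on their modulus of continuity, as well as threshold and shorter-queue rules.

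We then show that the theorem can be improved no further. Assume also that all stations and arrival streams carry traffic, that unused routes carry no noise, and that $X_0$ is independent of $M$. Whenever no function $a$ satisfies \eqref{riemann}, we construct primitives that obey the same central limit theorem and for which the scaled queue lengths do not converge. For example, altering the service rates at $k_n$ states, where $k_n\to\infty$ arbitrarily slowly, is enough to let the primitives impose any Borel drift bounded by one. The primitives we construct are in general dependent, as \cite{LP} permits. We do not claim that \eqref{riemann} is necessary for independent renewal primitives. A last example shows that the improvement is tied to Brownian noise. For a martingale $M$ with volatility arbitrarily close to one, the limit theorem can fail for a single queue whose drift is H\"older of any given order below one.

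Diffusion limits for Markovian state dependent networks were obtained by Yamada \cite{Yam} and by Mandelbaum and Pats \cite{MP}. Krylov and Liptser \cite{KL} allow discontinuous coefficients in a semimartingale setting. For independent renewal primitives, Atar and Miyazawa \cite{AM} treat a single queue whose rates jump at finitely many levels, and Miyazawa \cite{Miy} treats networks under Lipschitz-type conditions. These papers allow the noise in the limit to depend on the state, which we do not. They rely on a martingale structure in the prelimit. A central limit theorem alone provides no such structure, and we shall see that every solution of \eqref{sde}, even one that anticipates $M$, is a limit of queue-length processes. Uniqueness in law among adapted solutions is therefore not enough.

A different line of work concerns uniqueness for equations with rough drift. Without reflection, strong solutions for bounded Borel drifts go back to Zvonkin \cite{Zvo} and Veretennikov \cite{Ver}. Davie \cite{Dav} proved \emph{path-by-path} uniqueness, that is, uniqueness among all solutions for almost every fixed path of the noise. See Hess-Childs and Rowan \cite{HCR} for a comparison of these notions and for recent counterexamples. Yang and Zhang \cite{YZ} obtained strong solutions for normal reflection in smooth bounded domains. Gassiat and M\k{a}dry \cite{GM} treat fractional noise with normal reflection in rectangular domains, by a method which in the Brownian case needs a drift of positive H\"older regularity. We prove Davie's theorem for \eqref{sde}, with oblique reflection, corners and a Borel drift. We are not aware of an earlier proof even of pathwise uniqueness in this setting.

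The paper is organised as follows. Section \ref{model} recalls the model and lists the hypotheses. The main theorems are stated and proved in Section \ref{main}. Section \ref{examples} contains the examples. The construction of primitives that produce a prescribed limit is given in the appendix.

We close with notation. The arrow $\Ra$ denotes convergence in distribution, and $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $S=\R_+^K$ and $S^\circ$ for its interior. For a function $f$ on an interval $[s,t]$, $\|f\|$ is its supremum norm, $\osc f$ its oscillation, $\Var f$ its total variation, and $\|f\|_V=|f(s)|+\Var f$. The interval is shown as a subscript when needed.

\section{The state dependent network}\label{model}

\subsection{The network equations}

Let $\K=\{1,\dots,K\}$, and let $\mathcal J\subseteq\K$ be the set of stations with exogenous arrivals. The \emph{primitives} of the $n$th network are an initial vector $Q^n(0)\in\Z_+^K$, counting processes $N^{A,n}_i$ and $N^{D,n}_i$ that start at zero and have unit jumps, and routing counts $\Phi^n_{ij}(m)$. The last of these is the number of the first $m$ departures from station $i$ that join station $j$. The \emph{rates} are Borel functions $\lambda^n_i,\mu^n_i:S\to\R_+$. For $i\notin\mathcal J$ one takes $\lambda^n_i=0$ and $N^{A,n}_i(t)=\lfloor t\rfloor$. The queue lengths satisfy
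\begin{subequations}\label{net}
\begin{gather}
Q^n_i(t)=Q^n_i(0)+A^n_i(t)+\sum_{j\in\K}\Phi^n_{ji}(D^n_j(t))-D^n_i(t),\\
A^n_i(t)=N^{A,n}_i(\tau^{A,n}_i(t)),\qquad D^n_i(t)=N^{D,n}_i(\tau^{D,n}_i(t)),\\
\tau^{A,n}_i(t)=\int_0^t\lambda^n_i(Q^n(s))\,ds,\qquad
\tau^{D,n}_i(t)=\int_0^t\mu^n_i(Q^n(s))1_{\{Q^n_i(s)>0\}}\,ds.\label{clocks}
\end{gather}
\end{subequations}
We call the processes in \eqref{clocks} the clocks. The scaled process $X^n=Q^n/\sqrt n$ takes values in $S_n=n^{-1/2}\Z_+^K$.

\subsection{Assumptions on the rates and the primitives}

Let $P=(p_{ij})$ be a substochastic matrix and $R=I-P^T$. Put
\begin{gather*}
\overline N^{A,n}_i(t)=\frac{N^{A,n}_i(nt)-nt}{\sqrt n},\qquad
\overline N^{D,n}_i(t)=\frac{N^{D,n}_i(nt)-nt}{\sqrt n},\\
\overline\Phi^n_{ij}(t)=\frac{\Phi^n_{ij}(\lfloor nt\rfloor)-p_{ij}nt}{\sqrt n},\qquad
a^n(x)=\frac{\lambda^n(\sqrt nx)-R\mu^n(\sqrt nx)}{\sqrt n}.
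\end{gather*}
The hypotheses of \cite{LP} are the following.
\begin{itemize}
\item[(A0)] $\limsup_{t\to\infty}N^{A,n}_i(t)/t<\infty$ a.s.\ for all $n$ and $i$.
\item[(A1)] $P$ has spectral radius less than one.
\item[(A2)] $|\lambda^n(nx)|+|\mu^n(nx)|\le Cn(1+|x|)$ for some $C$ and all $n$ and $x$.
\item[(A3)] $\lambda^n(nx)/n\to\lambda(x)$ and $\mu^n(nx)/n\to\mu(x)$ locally uniformly, where $\lambda$ and $\mu$ are continuous and $\lambda=R\mu$.
\item[(A4)] $a^n$ converges locally uniformly to a Lipschitz function $a$.
\item[(A5)] $(X^n(0),\overline N^{A,n},\overline N^{D,n},\overline\Phi^n)\Ra(X_0,W)$, where $W=(W^A,W^D,W^\Phi)$ has continuous paths.
\end{itemize}
Under (A0) and (A2), equations \eqref{net} have a unique solution, and it is a measurable function of the primitives \cite[Lemma 2.1]{LP}.

We fix the law of $(X_0,W)$, with $W(0)=0$ and $W^A_i=0$ for $i\notin\mathcal J$. A sequence of primitives is \emph{admissible} if it satisfies (A0) and (A5) with this limit. The noise in \eqref{sde} is
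\begin{equation}\label{M}
M_i(t)=W^A_i(\lambda_i(0)t)+\sum_{j\in\K}W^\Phi_{ji}(\mu_j(0)t)-\sum_{j\in\K}R_{ij}W^D_j(\mu_j(0)t).
\end{equation}
We regard the outside as station $0$ and set $p_{i0}=1-\sum_{j\in\K}p_{ij}$ and $W^\Phi_{i0}=-\sum_{j\in\K}W^\Phi_{ij}$. Our own conditions are these.
\begin{itemize}
\item[(B1)] There is $C_*$ such that $\limsup_n\max\{|a^n(y)|:y\in S_n,\ |y|\le r\}\le C_*(1+r)$ for every $r>0$.
\item[(B2)] There is a Borel function $a$ of at most linear growth such that \eqref{riemann} holds for every $r$, the maximum being taken over $y\in S_n$.
\item[(B3)] $M$ is a driftless Brownian motion with a nonsingular covariance matrix $\Sigma$.
\item[(B4)] $\mu_i(0)>0$ for $i\in\K$, $\lambda_i(0)>0$ for $i\in\mathcal J$, and $W^\Phi_{ij}=0$ whenever $p_{ij}=0$, $j\in\{0\}\cup\K$.
\end{itemize}
Conditions (B1) and (B2) replace (A4). By dominated convergence, they hold if $a^n\to a$ locally uniformly, where $a$ has at most linear growth and is continuous almost everywhere. Condition (B3) holds, for instance, if the $W^A_i$, $W^D_i$ and $W^\Phi_i$ are independent driftless Brownian motions, every $W^D_i$ has positive variance and every $\mu_i(0)$ is positive. Condition (B4) is used only in the constructions.

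It is useful to express (B2) in terms of the graphs $G^n=\{(y,a^n(y)):y\in S_n\cap S^\circ\}$. Every subsequence has a further subsequence along which $G^n$ converges to a closed set $G$ in the sense of Kuratowski. This means that each point of $G$ is a limit of points of $G^n$, and that each cluster point of a sequence of points of $G^n$ lies in $G$. We call such a $G$ a \emph{limit graph}. Under (B1), its sections $G_x=\{v:(x,v)\in G\}$, $x\in S$, are nonempty compact subsets of $\{|v|\le C_*(1+|x|)\}$.

\begin{lemma}\label{graphs}
Assume (B1). A Borel function $a$ of at most linear growth satisfies (B2) if and only if, for every limit graph $G$, one has $G_x=\{a(x)\}$ for almost all $x$.
\end{lemma}

\begin{proof}
Write $\Delta^n_\delta(x)$ for the maximum in \eqref{riemann}, and let $\Delta(x)=\max_{v\in G_x}|v-a(x)|$. Along the subsequence that defines $G$ we have $\Delta\le\liminf_n\Delta^n_\delta$ for each $\delta>0$. So (B2) and Fatou's lemma give $\Delta=0$ a.e.

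If $a$ does not satisfy (B2), there are $r$ and $n_k\to\infty$ such that the integrals of $\Delta^{n_k}_{1/k}$ over $\{|x|\le r\}$ stay away from zero. We may assume that $G^{n_k}\to G$. The integrands are bounded for large $k$, and $\limsup_k\Delta^{n_k}_{1/k}\le\Delta$ on $S^\circ$. Hence $\Delta$ has a positive integral.
\end{proof}

\section{Main results}\label{main}

Condition (A1) is assumed throughout this section. Let
\[
Y^n_i(t)=\frac1{\sqrt n}\int_0^t\mu^n_i(Q^n(s))1_{\{Q^n_i(s)=0\}}\,ds.
\]
Equations \eqref{net} can be rewritten as
\begin{equation}\label{prelimit}
X^n(t)=X^n(0)+\int_0^ta^n(X^n(s))\,ds+M^n(t)+RY^n(t),
\end{equation}
where
\[
M^n_i=\overline N^{A,n}_i(\tau^{A,n}_i/n)+\sum_j\overline\Phi^n_{ji}(D^n_j/n)-\sum_jR_{ij}\overline N^{D,n}_j(\tau^{D,n}_j/n).
\]
Thus $(X^n,Y^n)$ solves a Skorohod problem in the following sense.

\begin{definition}
Let $\psi$ be a c\`adl\`ag path with $\psi(0)\in S$. A c\`adl\`ag pair $(\phi,\eta)$ solves the Skorohod problem for $\psi$ if $\phi=\psi+R\eta$ stays in $S$, each $\eta_i$ is nondecreasing and starts at zero, and $\int1_{\{\phi_i>0\}}\,d\eta_i=0$. We write $\phi=\Gamma(\psi)$ and call $\eta$ the regulator.
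\end{definition}

\begin{proposition}\label{skor}
The Skorohod problem has a unique solution, which is continuous if $\psi$ is. There is $L\ge1$, depending only on $P$, such that on every bounded interval
\begin{gather}
\|\Gamma(\psi)-\Gamma(\psi')\|\le L\|\psi-\psi'\|,\label{lip}\\
\Var_{[s,t]}(\Gamma(\psi)-\psi)\le L\osc_{[s,t]}\psi,\label{osc}
\end{gather}
and, for continuous $\psi$ and $\psi'$,
\begin{equation}\label{bv}
\|\Gamma(\psi)-\Gamma(\psi')\|_V\le L\|\psi-\psi'\|_V.
\end{equation}
\end{proposition}

\begin{proof}
Existence, uniqueness, continuity and \eqref{lip} are classical \cite{HR,DI}. By uniqueness, the problem can be restarted at any time $s$ from the point $\Gamma(\psi)(s)$. Comparison with the constant path then bounds $|R(\eta(t)-\eta(s))|$ by a multiple of $\osc_{[s,t]}\psi$. This gives \eqref{osc}, because $R$ is invertible and $\eta$ is monotone.

For \eqref{bv}, first let $\psi$ and $\psi'$ be step functions, so that the solutions are step functions too. Put $w=(I-P)^{-1}\mathbf 1$ and $|z|_w=\sum_iw_i|z_i|$. At a jump time, let $z^-$ and $z$ be the values of $\phi-\phi'$ before and after the jump. Let $\zeta$ be the jump of $\eta-\eta'$ and $h$ that of $\psi-\psi'$. Then $z-\zeta=z^-+h-P^T\zeta$. Complementarity gives $z_i\zeta_i\le0$, so $|z-\zeta|_w=|z|_w+|\zeta|_w$. Since $Pw=w-\mathbf 1$, it follows that
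\[
|z|_w+\sum_i|\zeta_i|\le|z^-|_w+|h|_w.
\]
Summing over the jumps bounds $\Var(\eta-\eta')$ by a multiple of $\|\psi-\psi'\|_V$, which proves \eqref{bv} for step functions. For continuous paths, sample both on a fine grid and use \eqref{lip} and the lower semicontinuity of the variation.
\end{proof}

Our first theorem gives a meaning to the limit process.

\begin{theorem}\label{unique}
Let (A1) and (B3) hold, and let $a:S\to\R^K$ be a Borel function of at most linear growth. Almost every path of $M$ has the following property. For all $x_0\in S$ and $T\in\NN$, the equation
\begin{equation}\label{ode}
x=\Gamma\Bigl(x_0+\int_0^\cdot a(x(s))\,ds+M\Bigr)
\end{equation}
has exactly one continuous solution on $[0,T]$. The solution is a measurable nonanticipating function of $(x_0,M)$.
\end{theorem}

The exceptional set does not depend on $x_0$. So \eqref{sde} defines a process $X$ whatever the dependence between $X_0$ and $M$. The main result is as follows.

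\begin{theorem}\label{iff}
Let conditions (A1)--(A3), (B1) and (B3) hold.
\begin{itemize}
\item[\rm(a)] If (B2) holds, then $X^n\Ra X$ for every admissible sequence of primitives, where $X$ solves \eqref{sde}.
\item[\rm(b)] Suppose also that (B4) holds and that $X_0$ is independent of $M$. If (B2) fails, then there is an admissible sequence of primitives for which $X^n$ does not converge in distribution.
\end{itemize}
\end{theorem}

Part (b) and the examples come from the next proposition, which is proved in the appendix. It assumes neither that the noise is Brownian nor that anything is adapted.

\begin{proposition}\label{realise}
Let (A1)--(A3), (B1) and (B4) hold, and let $G^n\to G$ along a subsequence. Suppose that a process $X$ and a measurable process $v$ are defined on the same probability space as $(X_0,W)$ and that, almost surely,
\[
X=\Gamma\Bigl(X_0+\int_0^\cdot v(s)\,ds+M\Bigr),\qquad (X(t),v(t))\in G\ \text{ for almost all }t.
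\]
Then, along that subsequence, there are admissible primitives for which $X^n\Ra X$.
\end{proposition}

We prove Theorem \ref{unique} by means of four lemmas. In them, (B3) holds and $a$ is bounded and extended by zero outside $S$. Constants $C$ and $c$ depend only on $K$, $P$, $\Sigma$ and $\sup|a|$. Let $(\mathcal F_t)$, $\mathcal P_t$ and $\mathcal L$ be the augmented filtration, the semigroup and the generator of $M$. For a bounded Borel function $g$ put
\[
g_{[j]}=\mathcal P_{16^{-j}}g,\qquad g_{[\infty]}=g.
\]
Recall that $\|\nabla^i\mathcal P_tg\|\le Ct^{-i/2}\|g\|$ for $i=1,2$. In particular $\|\nabla a_{[j]}\|\le C4^j$. Also $a_{[j]}\to a$ outside a Lebesgue null set.

The plan is to compare an arbitrary solution with the flow of the smooth drift $a_{[J]}$. The local errors made by smoothing add up to $O(2^{-J/3})$. Over a short time that does not depend on $J$, the smooth flow amplifies errors by at most $O(2^{J/4})$. Comparison with a flow is the approach of Shaposhnikov \cite{Sha} to Davie's theorem. The main new step is the amplification bound in the presence of reflection.

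The first lemma estimates the smoothing error. It is a version, for perturbations of bounded variation, of estimates in \cite{Dav}.

\begin{lemma}\label{average}
Let $\mathcal Z\subset\R^K$ be a Borel set of Lebesgue measure zero. Almost surely, for all $T,r\in\NN$ there is $J_0$ such that every continuous path $x$ with $\|x-M\|_V\le r$ on $[0,T]$ satisfies $\int_0^T1_{\mathcal Z}(x(t))\,dt=0$ and
\begin{equation}\label{smoothing}
\sum_I\osc_I\int_0^\cdot(a_{[J']}-a_{[J]})(x(s))\,ds\le5\cdot2^{-J/3},\qquad J_0\le J\le J'\le\infty.
\end{equation}
Here $I$ runs over the partition of $[0,T]$ into intervals of length $4^{-J}$.
\end{lemma}

\begin{proof}
Enlarge $\mathcal Z$ so that $a_{[j]}\to a$ outside it. For $i\ge1$, choose an open set $O_i\supset\mathcal Z$ of measure so small that $g^i=1_{O_i}$ satisfies $\|g^i_{[i]}\|\le1/i$. Let $g^0=a$.

For $0\le i\le j$ consider $f=g^i_{[j+1]}-g^i_{[j]}$. Then $f=\mathcal Lu$ with $u=-\int_{16^{-j-1}}^{16^{-j}}\mathcal P_tg^i\,dt$, and
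\[
\|u\|\le C16^{-j},\qquad\|\nabla u\|\le C4^{-j},\qquad\|\nabla f\|\le C4^j.
\]
Fix $y\in\R^K$ and an interval $I'=[l8^{-j},(l+1)8^{-j}]$. By It\^o's formula for $u(M+y)$ and the exponential martingale inequality,
\[
\osc_{I'}\int_0^\cdot f(M(s)+y)\,ds\le C16^{-j}+j4^{-j}8^{-j/2}
\]
outside an event of probability $Ce^{-cj^2}$. By the Borel--Cantelli lemma, for all large $j$ this holds simultaneously for all $i\le j$, all $I'\subset[0,j]$ and all $y\in8^{-j}\Z^K$ with $|y|\le j$.

On $I'$, replace $x-M$ by the grid point nearest to its initial value. This changes the integral by at most $C4^j8^{-j}(8^{-j}+\Var_{I'}(x-M))$. Summing over the $T8^j$ intervals, we get
\begin{equation}\label{onelevel}
\sum_{I'\subset[0,T]}\osc_{I'}\int_0^\cdot f(x(s))\,ds\le C(Tj2^{-j/2}+r2^{-j})\le2^{-j/3}
\end{equation}
for $j\ge J_0$, where $J_0$ depends on $T$, $r$ and the path of $M$ only.

Since $O_i$ is open, $g^i_{[j]}\to1$ on $\mathcal Z$ as $j\to\infty$. Fatou's lemma and \eqref{onelevel} give, for $i\ge J_0$,
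\[
\int_0^T1_{\mathcal Z}(x(t))\,dt\le\frac Ti+\sum_{j\ge i}2^{-j/3}.
\]
So the left side is zero, and hence $a_{[j]}(x(t))\to a(x(t))$ for almost all $t$. For $j\ge J$, each $I$ is a union of intervals $I'$. Summing \eqref{onelevel} over $j$ with $i=0$ now yields \eqref{smoothing}.
\end{proof}

The difference of two solutions with drift $a_{[J]}$ obeys a reflected linear equation. Its coefficient is as rough as a Brownian path, which is just beyond the reach of Young integration. Reflected linear equations driven by slightly rougher paths can lose uniqueness, see Gassiat \cite{Gas}. We use the fact that the roughness is confined to $J$ scales, and we interpolate between \eqref{lip} and \eqref{bv}, in the manner of Tartar \cite{Tar}.

\begin{lemma}\label{linear}
Let $\kappa=1/(30L)$ and $J\ge1$. Let $\psi$ and $\psi'$ be continuous paths on $[s,t]$ that start in $S$, and put $z=\Gamma(\psi)-\Gamma(\psi')$. Suppose that
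\[
\psi-\psi'=z(s)+\int_s^\cdot d\Theta\,z,\qquad\Theta=\Theta_0+\dots+\Theta_J,
\]
where the $\Theta_j$ are continuous matrix functions that vanish at $s$ and satisfy
\[
\Var\Theta_j\le\kappa4^j\quad(0\le j\le J),\qquad\|\Theta_j\|\le\kappa4^{-j}/J\quad(1\le j\le J).
\]
Then $\|z\|\le6L|z(s)|$.
\end{lemma}

\begin{proof}
For continuous $f$ define the norm
\[
\mathcal N(f)=\max_{0\le j\le J}\ \inf_g\bigl\{J4^j\|f-g\|+4^{-j}\|g\|_V\bigr\},
\]
where $g$ is continuous and of bounded variation. It is finite, it dominates $\|f\|$, and it is at most $|f(s)|$ if $f$ is constant. Adding a constant to $g$ so that $g(s)=f(s)$ at most triples the expression in braces. For $f=\psi-\psi'$ and such a $g$, split
\[
z=[\Gamma(\psi)-\Gamma(\psi'+g)]+[\Gamma(\psi'+g)-\Gamma(\psi')].
\]
Applying \eqref{lip} to the first bracket and \eqref{bv} to the second gives
\begin{equation}\label{interp}
\mathcal N(z)\le3L\,\mathcal N(\psi-\psi').
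\end{equation}

Let $m>\mathcal N(z)$. Choose $g_j$ with $\|z-g_j\|\le m4^{-j}/J$ and $\|g_j\|_V\le m4^j$. Then $\|g_j\|\le2m$. Integration by parts gives
\[
\int_s^\cdot d\Theta\,z=h_0+\sum_{j=1}^Jh_j,
\]
where $h_j=\Theta_jg_j$ for $j\ge1$ and
\[
h_0=\int_s^\cdot d\Theta_0\,z+\sum_{j=1}^J\Bigl(\int_s^\cdot d\Theta_j\,(z-g_j)-\int_s^\cdot\Theta_j\,dg_j\Bigr).
\]
Each of the $2J$ integrals in the last sum has variation at most $\kappa m/J$. Therefore
\[
\|h_j\|_V\le3\kappa m4^j\quad(j\ge0),\qquad\|h_j\|\le2\kappa m4^{-j}/J\quad(j\ge1).
\]
At level $k$ in the definition of $\mathcal N$, take $g=\sum_{j\le k}h_j$. Then $\|g\|_V\le4\kappa m4^k$, and the remainder has supremum norm at most $\kappa m4^{-k}/J$. Hence $\mathcal N(\int d\Theta\,z)\le5\kappa\mathcal N(z)$. By \eqref{interp}, $\mathcal N(z)\le3L|z(s)|+\mathcal N(z)/2$.
\end{proof}

The next lemma controls the increments of the coefficient. Its proof is the It\^o formula argument of \cite{Zvo,Ver}, carried out in the whole space. No boundary value problem in the orthant has to be solved.

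\begin{lemma}\label{ito}
Let $J\ge1$ and $0<\rho\le1/J$. Let $\xi$ be a continuous adapted process, and let $\sigma\le\sigma'$ be finite stopping times with $\sigma'-\sigma+\Var_{[\sigma,\sigma']}(\xi-M)\le\rho^2$. Then
\[
\mathbf E\Bigl[\sup_{\sigma\le t\le\sigma'}\Bigl|\int_\sigma^t\nabla a_{[J]}(\xi(s))\,ds\Bigr|\ \Big|\ \mathcal F_\sigma\Bigr]\le C_1\rho,
\]
where $C_1\ge1$ depends only on $K$, $\Sigma$ and $\sup|a|$.
\end{lemma}

\begin{proof}
All expectations below are conditional on $\mathcal F_\sigma$. Let $f$ be a component of $a_{[J]}(\rho\,\cdot)$, so that $\|f\|\le C$ and $\|\nabla f\|\le C4^J$. Let $\zeta(t)=\xi(\sigma+\rho^2t)/\rho$ for $t\le\varsigma=(\sigma'-\sigma)/\rho^2\le1$. Then $\zeta=B+k$, where $B$ is a Brownian motion with covariance $\Sigma$ and $\Var k\le\rho\le1/J$. By scaling, it suffices to show that
\[
\mathbf E\sup_{t\le\varsigma}\Bigl|\int_0^t\nabla f(\zeta(s))\,ds\Bigr|\le C.
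\]

The smooth function $u=\int_0^\infty e^{-t}\mathcal P_tf\,dt$ solves $u-\mathcal Lu=f$. It satisfies $\|u\|+\|\nabla u\|\le C$ and
\[
\|\nabla^2u\|\le C\int_0^\infty e^{-t}\min(t^{-1},4^Jt^{-1/2})\,dt\le CJ.
\]
It\^o's formula for $\nabla u(\zeta)$ reads
\[
\int_0^t\nabla f(\zeta)\,ds=\nabla u(\zeta(0))-\nabla u(\zeta(t))+\int_0^t\nabla u(\zeta)\,ds+\int_0^t\nabla^2u(\zeta)\,dk+\int_0^t\nabla^2u(\zeta)\,dB.
\]
Every term on the right except the last is bounded by $C$. By Doob's inequality, it remains to bound $\mathbf E\int_0^\varsigma g(\zeta)\,ds$, where $g=\sum_{i,j}(\partial_i\partial_ju)^2$.

Since $u$ and $\mathcal Lu$ are bounded by $C$, the interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} with $p=4K$ bounds the $L^{2K}$ norm of $g$ on every unit ball by $C$. H\"older's inequality for the Gaussian kernel then gives $\|\nabla^i\mathcal P_tg\|\le Ct^{-i/2}(1+t^{-1/4})$ for $i=0,1$. Thus $v=\int_0^\infty e^{-t}\mathcal P_tg\,dt$ satisfies $\|v\|+\|\nabla v\|\le C$. By It\^o's formula again,
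\[
\mathbf E\int_0^\varsigma g(\zeta)\,ds=\mathbf E\Bigl[v(\zeta(0))-v(\zeta(\varsigma))+\int_0^\varsigma v(\zeta)\,ds+\int_0^\varsigma\nabla v(\zeta)\cdot dk\Bigr]\le C.\qedhere
\]
\end{proof}

Let $\phi^J_{s,t}(y)$ be the value at time $t$ of the solution with drift $a_{[J]}$ that starts from $y\in S$ at time $s$. Since $a_{[J]}$ is Lipschitz, it is defined for every path of $M$ and has the flow property. We bound its sensitivity to $y$ by counting oscillations, a device familiar from variational inequalities for martingales \cite{PX}.

\begin{lemma}\label{stable}
Let $q=4K+2$. There is a constant $\theta>0$ with the following property. For every $J\ge1$, every $s\ge0$ and any two $\mathcal F_s$-measurable points $y,y'$ of $S$, outside an event of probability at most $2J4^{-qJ}$,
\[
|\phi^J_{s,t}(y)-\phi^J_{s,t}(y')|\le6L\,2^{J/4}|y-y'|\quad\text{for all $t\ge s$ with }\ t-s+\osc_{[s,t]}M\le\theta.
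\]
\end{lemma}

\begin{proof}
Call the two solutions $\xi$ and $\xi'$, and let $z=\xi-\xi'$. Their drift integrals differ by $\int d\Theta\,z$, where
\[
\Theta(t)=\int_s^t\int_0^1\nabla a_{[J]}\bigl(u\xi(r)+(1-u)\xi'(r)\bigr)\,du\,dr.
\]
We measure time by the continuous, strictly increasing, adapted process
\[
V(t)=t-s+\Var_{[s,t]}(\xi-M)+\Var_{[s,t]}(\xi'-M).
\]
Divide $[s,\infty)$ into \emph{blocks} on each of which $V$ increases by $\gamma/J$. The constant $\gamma>0$ will be chosen small and independent of $J$. Fix a block, and subtract from $\Theta$ its value at the start of the block. For $0\le j<J$ put
\[
\eps_j=\frac{\kappa4^{-j}}{4qJ},\qquad\rho_j=\frac{\eps_j}{16C_1},\qquad n_j=2qJ16^j.
\]

For each $j$, divide the time after the start of the block into successive \emph{steps}. A step ends as soon as $\Theta$ has moved by $\eps_j$ or $V$ has increased by $\rho_j^2$. We call it fast in the first case and slow otherwise. Apply Lemma \ref{ito} to $u\xi+(1-u)\xi'$ and integrate over $u$. By Markov's inequality, the conditional probability that a step is fast, given the past at its start, is at most $1/16$.

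The number of slow steps completed within the block is at most
\[
\frac{\gamma}{J\rho_j^2}=\gamma\Bigl(\frac{64C_1q}{\kappa}\Bigr)^2J16^j,
\]
which is at most $n_j/2$ if $\gamma$ is small. So if more than $n_j$ steps are completed within the block, then at least half of the first $n_j$ steps are fast. This has probability at most $2^{n_j}16^{-n_j/2}=2^{-n_j}$. Call the block \emph{good} if this happens for no $j<J$. A block fails to be good with probability at most $\sum_j2^{-n_j}\le2\cdot4^{-qJ}$.

On a good block, let $\Pi_j$ be the linear interpolation of $\Theta$ at the endpoints of the steps of level $j$, kept constant after the last completed step. Then
\[
\|\Theta-\Pi_j\|\le2\eps_j,\qquad\Var\Pi_j\le n_j\eps_j=\kappa4^j/2.
\]
Put $\Pi_J=\Theta$. For small $\gamma$ we also have $\Var\Pi_J\le C4^J\gamma/J\le\kappa4^J/2$. Let $\Theta_0=\Pi_0$ and $\Theta_j=\Pi_j-\Pi_{j-1}$. Then $\Var\Theta_j\le\kappa4^j$, and $\|\Theta_j\|\le\frac52\eps_{j-1}\le\kappa4^{-j}/J$ for $j\ge1$. By Lemma \ref{linear}, $|z|$ grows by a factor of at most $6L$ on a good block.

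Define $\alpha\in(0,1)$ by $(6L)^\alpha=2^{1/4}$. Outside an event of probability at most $2J4^{-qJ}$, the first $\lceil\alpha J\rceil$ blocks are good. In that case $|z(t)|\le6L\,2^{J/4}|z(s)|$ as long as $V(t)\le\alpha\gamma$. By \eqref{osc}, $V(t)\le C(t-s+\osc_{[s,t]}M)$, so we may take $\theta=\alpha\gamma/C$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{unique}]
By \eqref{lip} and Gronwall's inequality, the solutions for $a$ and for all its truncations $a1_{\{|x|\le r\}}$, $r\in\NN$, obey a common bound on $[0,T]$. We may therefore assume that $a$ is bounded.

Let $t_l=l4^{-J}$, and let $\mathcal G_J$ be the set of points $y\in16^{-J}\Z_+^K$ with $|y|\le J$. For $t_l\le J$ and $y,y'\in\mathcal G_J$, apply Lemma \ref{stable} at time $t_{l+1}$ to the points $\phi^J_{t_l,t_{l+1}}(y)$ and $y'$. There are at most $CJ^{2K+1}4^{(4K+1)J}$ triples $(l,y,y')$. By the Borel--Cantelli lemma, almost surely the bound of Lemma \ref{stable} holds for all of them when $J$ is large. Fix a path of $M$ for which this is true and for which the conclusion of Lemma \ref{average} holds.

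Let $x$ be any solution of \eqref{ode}. By \eqref{osc}, $x-M$ has bounded variation. Let $y_l$ be the point of $\mathcal G_J$ obtained by rounding $x(t_l)$ down, and put $E^J=\int_0^\cdot(a-a_{[J]})(x(s))\,ds$. The path $x$ solves the equation with drift $a_{[J]}$ and noise $M+E^J$. Since $\|\nabla a_{[J]}\|(t_{l+1}-t_l)\le C$, \eqref{lip} and Gronwall's inequality give
\[
|\phi^J_{t_l,t_{l+1}}(y_l)-y_{l+1}|\le C\bigl(16^{-J}+\osc_{[t_l,t_{l+1}]}E^J\bigr).
\]
Take dyadic rationals $s<t\le T$ with $t-s+\osc_{[s,t]}M\le\theta$. For large $J$ they are grid times, say $s=t_k$ and $t=t_{k'}$. By the flow property and \eqref{smoothing},
\begin{align*}
|\phi^J_{s,t}(y_k)-y_{k'}|
&\le\sum_{l=k}^{k'-1}\bigl|\phi^J_{t_{l+1},t}\bigl(\phi^J_{t_l,t_{l+1}}(y_l)\bigr)-\phi^J_{t_{l+1},t}(y_{l+1})\bigr|\\
&\le C2^{J/4}\bigl(T4^{-J}+2^{-J/3}\bigr)\longrightarrow0.
\end{align*}
Here $y_{k'}\to x(t)$, while $y_k$ depends only on $x(s)$. Thus two solutions that agree at $s$ agree at $t$. The path $M$ is uniformly continuous on $[0,T]$, so finitely many such steps lead from $0$ to any dyadic time. Uniqueness follows.

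For existence, let $x^J=\phi^J_{0,\cdot}(x_0)$. By \eqref{lip} and \eqref{osc}, this sequence is relatively compact in the supremum norm and $\|x^J-M\|_V$ is bounded. Let $x$ be a limit point. For $J_0\le j\le J$, \eqref{smoothing} gives
\[
\Bigl\|\int_0^\cdot\bigl(a_{[J]}(x^J)-a(x)\bigr)\,ds\Bigr\|\le10\cdot2^{-j/3}+CT4^j\|x^J-x\|.
\]
Letting $J\to\infty$ along the subsequence and then $j\to\infty$ shows that $x$ solves \eqref{ode}. By uniqueness the whole sequence $x^J$ converges. So $x$ is a limit of measurable nonanticipating functions of $(x_0,M)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{iff}]
(a) It is enough to prove convergence along a subsequence on which $G^n\to G$. By Lemma \ref{graphs}, there is a Borel null set $\mathcal Z$, containing the boundary of $S$, such that
\begin{equation}\label{contconv}
a^n(y^n)\to a(x)\quad\text{whenever }y^n\in S_n\text{ and }y^n\to x\notin\mathcal Z.
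\end{equation}
By Skorohod's representation theorem, we may assume that the convergence in (A5) is almost sure and locally uniform. Fix $T\in\NN$ and an outcome at which this convergence holds, together with the conclusion of Theorem \ref{unique} and the assertion of Lemma \ref{average} about $\mathcal Z$.

Let $\sigma^n=T\wedge\inf\{t:|X^n(t)|+|Y^n(t)|\ge r\}$. By (A3) and (A5), uniformly in $t\le\sigma^n$,
\[
\tau^{A,n}(t)/n-\lambda(0)t\to0,\qquad\tau^{D,n}(t)/n-\mu(0)t\to0,\qquad D^n(t)/n-\mu(0)t\to0.
\]
Hence $M^n-M\to0$ uniformly on $[0,\sigma^n]$. Condition (B1), applied to integer radii, shows that for large $n$ we have $|a^n(y)|\le1+C_*(2+|y|)$ for all $y\in S_n$ with $|y|\le r$. By \eqref{prelimit}, \eqref{lip} and Gronwall's inequality, $|X^n|+|Y^n|$ is then bounded on $[0,\sigma^n]$, for large $n$, by a number that does not depend on $r$. Taking $r$ above this number gives $\sigma^n=T$ for all large $n$.

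The functions $\int_0^\cdot a^n(X^n)\,ds$ are therefore uniformly Lipschitz on $[0,T]$. So every subsequence of $X^n$ has a further subsequence that converges uniformly to a continuous path $x$, and $x-M$ has bounded variation. By Lemma \ref{average}, $x$ spends no time in $\mathcal Z$. By \eqref{contconv} and dominated convergence, $x$ solves \eqref{ode} with $x_0=X_0$. Theorem \ref{unique} gives $x=X$.

(b) Admissible sequences exist, by Proposition \ref{realise} applied to the constant rates $n\lambda(0)$ and $n\mu(0)$ with $v=0$. So primitives that are admissible along a subsequence can be completed to an admissible sequence.

Suppose that $X^n$ converges in distribution for every admissible sequence. Interlacing two such sequences shows that the limit law is always the same. Let $G$ be a limit graph and $b$ a Borel function with $b(x)\in G_x$ for all $x$. Let $X^b$ solve \eqref{sde} with drift $b$. By Proposition \ref{realise}, all the processes $X^b$, for all $G$ and $b$, have one law.

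This law determines $b$ almost everywhere. Indeed, $X^b$ is adapted to the filtration generated by $X_0$ and $M$, in which $M$ is a Brownian motion. For $\varphi\in C_c^\infty(S^\circ)$ the process
\[
\varphi(X^b)-\int_0^\cdot(\mathcal L\varphi+b\cdot\nabla\varphi)(X^b)\,ds
\]
is therefore a martingale in the filtration of $X^b$. If $X^{b'}$ has the same law, the same is true with $b'$ in place of $b$ in the integrand. The difference is a continuous martingale of bounded variation, so it vanishes. Hence $X^b$ spends no time in $\{b\ne b'\}\cap S^\circ$.

On the other hand, by Lemma \ref{average} there is $s$ such that $X^b(s)\in S^\circ$ a.s. Let $O=(1/r,r)^K$ with $r$ large, so that $X^b(s)\in O$ with positive probability. From time $s$ until it leaves $O$, the process $X^b$ has, by Girsanov's theorem, a law equivalent to that of a Brownian motion. Brownian motion killed on leaving $O$ has a positive density in $O$. So $X^b$ spends positive expected time in every subset of $O$ of positive measure, and therefore $b=b'$ a.e.

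Thus all Borel selections of all limit graphs agree almost everywhere with one function $a$. For each $i$ there are Borel selections that maximise and that minimise the $i$th coordinate over $G_x$, with ties broken lexicographically. Hence $G_x=\{a(x)\}$ a.e.\ for every $G$, and (B2) holds by Lemma \ref{graphs}.
\end{proof}

\section{Networks with more than one heavy traffic limit}\label{examples}

The first example shows how little it takes to violate (B2), and how much can then go wrong. In particular, convergence of $a^n$ in $L^p$ for every finite $p$ is not sufficient for the limit theorem.

\begin{cor}\label{sparse}
Let (A1), (B3) and (B4) hold with constant vectors $\lambda=R\mu$, and let $k_n\to\infty$. There are rates that satisfy (A2), (A3) and (B1), that differ from $n\lambda$ and $n\mu$ at no more than $k_n$ states and by $O(\sqrt n)$, and that have the following property. For every Borel function $b:S\to\R^K$ with $|b|\le1$, some admissible sequence of primitives makes $X^n$ converge in distribution to the solution of \eqref{sde} with drift $b$.
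\end{cor}

\begin{proof}
Choose a sequence $(x_l,v_l)$ that is dense in $S^\circ\times\{|v|\le1\}$ and in which the $x_l$ are distinct. For $l\le k_n$, change the service rates at the state $\lceil\sqrt nx_l\rceil$ to $n\mu-\sqrt nR^{-1}v_l$. If several of these states coincide, use the smallest $l$. Make no change for the finitely many $n$ for which a rate could become negative. Then $a^n$ equals $v_l$ at the corresponding scaled state and vanishes at the unaltered ones. So $G^n\to S\times\{|v|\le1\}$ along the whole sequence. Apply Theorem \ref{unique} and Proposition \ref{realise}.
\end{proof}

Lee and Puhalskii allow any continuous noise. In that generality their Lipschitz condition is the best possible on the H\"older scale. This remains true for uniformly nondegenerate martingale noise.

\begin{theorem}\label{holder}
Let $\beta\in(0,1)$ and $\eps\in(0,1/2)$. There are a bounded $\beta$-H\"older function $a$ and a continuous martingale $M$ with
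\[
\frac1{1+\eps}\le\frac{d\langle M\rangle}{dt}\le\frac1{1-\eps}
\]
for which the following holds. Consider a single station without feedback, with
\[
\lambda^n(x)=n,\qquad\mu^n(x)=n-\sqrt n\,a(x/\sqrt n),\qquad X_0=1,\qquad W=(M,0,0).
\]
Then $a^n=a$ for all $n$, but for some admissible sequence of primitives $X^n$ does not converge in distribution.
\end{theorem}

\begin{proof}
By Proposition \ref{realise} and interlacing, it suffices to find two solutions of \eqref{sde} with the same $M$ and different laws. Take
\[
a(x)=\sum_{k\ge k_0}2^{-k\beta}\sin(2^kx),
\]
where $k_0$ will be chosen large, and in particular so that $|a|\le1/2$. Constants $C$ now depend only on $\beta$. The function $D(x,z)=a(x+z)-a(x)$ satisfies $|D|\le C|z|^\beta$.

Fix $J>k_0$. We construct solutions $X$ and $X'$ with a common noise, started from $1$ and $1+2^{-J}$, in stages $j=J,J-1,\dots,k_0$. Stage $j$ begins with $Z=X'-X=2^{-j}$. During it the noise is a martingale with
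\[
d\langle M\rangle=\frac{dt}{w(X)},\qquad w(x)=1+\eps\cos(2^jx).
\]
The stage succeeds when $Z$ reaches $2^{1-j}$. It fails if, before that, $Z$ falls to $2^{-j-1}$, or $X$ hits zero, or a time $t_j=20\eps^{-1}2^{-j(1-\beta)}$ elapses. After a failure or after the last stage, $M$ continues as a standard Brownian motion. If the two solutions meet, they continue together. All coefficients are bounded and continuous, so weak solutions exist at each stage.

During stage $j$ we have $dZ=D(X,Z)\,dt$ and $2^jZ\in[1/2,2]$. For such $z$, the mean of $D(\cdot,z)w$ over a period is
\[
m(z)=\tfrac12\eps2^{-j\beta}\sin(2^jz)\ge\tfrac15\eps2^{-j\beta}.
\]
Let $\chi(\cdot,z)$ be the periodic solution with mean zero of $\frac12\chi_{xx}=(D-m)w$. The $k$th term of $D$ is a harmonic of frequency $2^k$. Its amplitude is at most $2^{k(1-\beta)}z$, and that of its $z$-derivative is $2^{k(1-\beta)}$. Multiplication by $w$ produces only frequencies of at least $2^{k-1}$, apart from the constant that cancels $m$. The term $m(w-1)$ obeys the same bounds as the term with $k=j$. Integrating term by term, we find that $\chi$ is $C^2$ in $x$ and $C^1$ in $z$, with
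\[
|\chi|+|\chi_x|\le C2^{-k_0\beta}2^{-j},\qquad|\chi_z|\le C2^{-k_0}.
\]
By It\^o's formula,
\[
d\bigl(Z-\chi(X,Z)\bigr)=(m-\chi_xa-\chi_zD)\,dt-\chi_x\,dM.
\]
If $k_0$ is large, the drift here is at least $\eps2^{-j\beta}/10$, while $|\chi|\le2^{-j}/16$ and $|\chi_x|\le2^{-j}$.

Suppose that the stochastic integral stays below $2^{-j}/4$ in modulus during the stage. Then $Z$ stays above $\frac582^{-j}$, and it would exceed $2^{1-j}$ by time $t_j$. So the stage succeeds unless $X$ hits zero. By Doob's inequality, the supposition fails with probability at most $32t_j$. For large $k_0$ the sum $\sum_{j\ge k_0}t_j$ is small, and so is the probability that $X$ hits zero within that time. Hence, for every $J$,
\[
\mathbf P\Bigl(\sup_{t\le1}Z(t)\ge2^{1-k_0}\Bigr)\ge\frac12.
\]

The laws of $(X,X',M,\langle M\rangle)$ are tight. Take a limit point as $J\to\infty$. The limit $M$ is a martingale with the required bounds. Since $a$ and $\Gamma$ are continuous, $X$ and $X'$ both solve \eqref{sde} with $X_0=1$. Moreover $X\le X'$, and the two differ with probability at least $1/2$. Their laws are therefore different.
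\end{proof}

\begin{remark}
Nonsingularity cannot be dropped from (B3) either. Let (A1) and (B4) hold with constant $\lambda=R\mu$. Suppose that $\Sigma\ell=0$ for a unit vector $\ell$, and let $X_0=x_0\in S^\circ$. Take
\[
a(x)=\ell\min(1,|\ell\cdot(x-x_0)|^\beta),\qquad\lambda^n=n\lambda,\qquad\mu^n(x)=n\mu-\sqrt nR^{-1}a(x/\sqrt n)
\]
for large $n$. For small $t$, the process $\ell\cdot(X(t)-x_0)$ may equal either $0$ or $((1-\beta)t)^{1/(1-\beta)}$. Both solutions can be continued for all time by taking weak limits of Euler schemes. By Proposition \ref{realise}, both are heavy traffic limits.
\end{remark}

\section*{Appendix}

\begin{proof}[\bf Proof of Proposition \ref{realise}]
We first design the movements of the customers and then read off the primitives. The network is held nearly all the time at states that have the desired drift, and the required traffic passes through it in short bursts.

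\smallskip\noindent\emph{Tours.}
Put $f_{0j}=\lambda_j(0)$ and $f_{ij}=\mu_i(0)p_{ij}$ for $i\in\K$. Let $E$ be the set of directed edges on $\{0\}\cup\K$ with $f_{ij}>0$. For $g\in\R^E$ define $\partial g\in\R^K$ by $(\partial g)_i=\sum_jg_{ji}-\sum_jg_{ij}$. By (A3), $\partial f=0$, so every edge lies on a directed cycle. By (A1), every station has a path to $0$. Hence the graph is strongly connected. We can thus add a customer to any station, or remove one from any nonempty station, by at most $K$ transitions that leave the other queue lengths as they were.

The kernel of $\partial$ is a rational subspace, and $f$ has positive entries. Surrounding the ray through $f$ by a thin rational simplicial cone, we obtain a basis $c_1,\dots,c_d$ of the kernel, with positive integer entries, in which $f$ has positive coordinates. Extend the coordinates to linear functionals $\ell_1,\dots,\ell_d$ on $\R^E$. Then
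\begin{equation}\tag{A.1}\label{basis}
\ell_p(f)>0,\qquad\Bigl|g-\sum_p\ell_p(g)c_p\Bigr|\le C|\partial g|\quad\text{for }g\in\R^E.
\end{equation}
By Euler's theorem, $c_p$ counts the edges of a closed walk from $0$, which we call tour $p$. A tour can be performed from any state, and it restores that state.

\smallskip\noindent\emph{The skeleton.}
Let $Y$ be the regulator of $X$. Fix $T,m\in\NN$. For $0\le k<mT$, let $I_k=[k/m,(k+1)/m]$ and $s_k=(k+U)/m$, where $U$ is uniform on $(0,1)$ and independent of everything else. Almost surely $(X(s_k),v(s_k))\in G$ for all $k$. Choose a nearest point $(y^n_k,a^n(y^n_k))$ of $G^n$. It converges to $(X(s_k),v(s_k))$.

Let $\omega_m$ be the largest oscillation, on any $I_k$, of $X$, of $Y$, and of the time-changed components of $W$ that appear in \eqref{M}. Put
\[
\delta_m=\frac1m+\omega_m+\sum_k\int_{I_k}|v(t)-v(s_k)|\,dt.
\]
Since translations are continuous in $L^1$, $\delta_m\to0$ in probability as $m\to\infty$. We write $g\approx g'$ if, almost surely, $\|g-g'\|\le C\sqrt n\,\delta_m$ on $[0,T]$ for all large $n$, where $C$ depends only on $P$, $\lambda(0)$ and $\mu(0)$.

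Start from $Q^n(0)=\lfloor\sqrt nX_0\rfloor$, and for the moment let transitions take no time. At the start of $I_k$, add and remove customers so as to reach the state $\sqrt ny^n_k$. Then deal in turn with each station $i$ for which the increment $\Delta_kY_i$ over $I_k$ is positive: empty the station, wait for a time $\Delta_kY_i/(\sqrt n\mu_i(0))$, and refill it. Stay at $\sqrt ny^n_k$ for the rest of $I_k$. For such a station $X_i$ vanishes somewhere on $I_k$. So at most $C\sqrt n\,\delta_m$ transitions are used on $I_k$.

Call the resulting path $q^n$, and let $F^0(t)\in\Z_+^E$ count its transitions up to time $t$. Compute the clocks and $Y^n$ along $q^n$. Since $y^n_k\in S^\circ$, a station is idle only during the prescribed waits, whose total length is $O(n^{-1/2})$. By (A3) and (B1),
\begin{equation}\tag{A.2}\label{skeleton}
q^n\approx\sqrt nX,\qquad\sqrt nY^n\approx\sqrt nY,\qquad\sqrt n\int_0^\cdot a^n(q^n/\sqrt n)\,ds\approx\sqrt n\int_0^\cdot v\,ds.
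\end{equation}

\smallskip\noindent\emph{The traffic.}
The edge counts called for by (A5) are
\begin{align*}
F^*_{0j}(t)&=\tau^{A,n}_j(t)+\sqrt nW^A_j(\lambda_j(0)t),\\
F^*_{ij}(t)&=p_{ij}\bigl(\tau^{D,n}_i(t)+\sqrt nW^D_i(\mu_i(0)t)\bigr)+\sqrt nW^\Phi_{ij}(\mu_i(0)t),\qquad i\in\K.
\end{align*}
By (B4), these vanish outside $E$. By \eqref{M} and \eqref{skeleton},
\[
\partial F^*=\sqrt n\Bigl(\int_0^\cdot a^n(q^n/\sqrt n)\,ds+M+RY^n\Bigr)\approx\sqrt n(X-X_0)\approx\partial F^0.
\]
So, by \eqref{basis}, $F^*\approx F^0+\sum_ph_pc_p$, where $h_p=\ell_p(F^*-F^0)$.

The function $h_p$ is the sum of a function with derivative $n(\ell_p(f)+o(1))$ and a function whose oscillation on each $I_k$ is at most $C\sqrt n\,\delta_m$. Hence, for $s\le t$ and large $n$,
\[
h_p(s)-h_p(t)\le-\tfrac12n\ell_p(f)(t-s)+C\sqrt n\,\delta_m\bigl(2+m(t-s)\bigr)\le2C\sqrt n\,\delta_m.
\]
Also $|h_p(0)|\le C\sqrt n\,\delta_m$. The nondecreasing integer-valued function $\hat h_p(t)=\lfloor\sup_{s\le t}h_p(s)^+\rfloor$ therefore satisfies $\hat h_p\approx h_p$. Perform tour $p$ once for each unit by which $\hat h_p$ increases, counting its initial value as an increase. The total edge counts are then
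\[
F=F^0+\sum_p\hat h_pc_p\approx F^*.
\]

Finitely many transitions have been scheduled, and at most $C\sqrt n\,\delta_m$ of them at any one instant. Delay them slightly, keeping their order, so that they occur at distinct positive times within windows of total length at most $1/n$. Call the new path $Q^n$. The clocks change by $O(1)$. Thus $Q^n\approx\sqrt nX$, and $F\approx F^*$ still holds with the clocks computed along $Q^n$.

\smallskip\noindent\emph{The primitives.}
At each exogenous arrival at station $j$, give $N^{A,n}_j$ a jump at the current value of $\tau^{A,n}_j$. At each departure from station $i$, give $N^{D,n}_i$ a jump at the current value of $\tau^{D,n}_i$, and record the destination in $\Phi^n_i$. For large $n$ the relevant rates are positive at all visited states, and a station is nonempty just before each of its departures. So the jumps have size one, and $Q^n$ solves \eqref{net} on $[0,T]$. Beyond the values used so far, let the counting processes jump at unit intervals and send all departures outside. Use this last rule from the start on those outcomes for which $n$ is too small for the construction. Condition (A0) then holds.

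The relation $F\approx F^*$ says that
\begin{gather*}
A^n_j-\tau^{A,n}_j\approx\sqrt nW^A_j(\lambda_j(0)\,\cdot),\qquad
D^n_i-\tau^{D,n}_i\approx\sqrt nW^D_i(\mu_i(0)\,\cdot),\\
\Phi^n_{ij}(D^n_i)-p_{ij}D^n_i\approx\sqrt nW^\Phi_{ij}(\mu_i(0)\,\cdot).
\end{gather*}
The clocks are continuous, and $D^n_i$ passes through every integer in its range. After division by $n$, these processes converge uniformly to $\lambda_j(0)t$ or $\mu_i(0)t$. Consequently there is $c>0$, independent of $T$ and $m$, such that for large $n$ the process $(\overline N^{A,n},\overline N^{D,n},\overline\Phi^n)$ is within $C\delta_m$ of $W$ on $[0,cT]$. At the same time, $X^n$ is within $C\delta_m$ of $X$ on $[0,T]$.

Finally, for each $T$ choose $m=m(T)$ such that $\mathbf P(\delta_m>1/T)<1/T$, and let $T\to\infty$ sufficiently slowly with $n$. The scaled primitives then converge to $(X_0,W)$, and $X^n$ converges to $X$, locally uniformly in probability.
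\end{proof}

\end{document}
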